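# A short proof of Laurent's theorem on integral functionals of a density and its derivatives

Claude

*Autonomous unpublished manuscript*

Laurent (1997) introduced an estimator of $\int\phi(f,f',\dots,f^{(k)},\cdot)$ for a periodic density $f$ of Hölder smoothness $s>k$, where $\phi$ is of class $C^{k+3}$ and satisfies a periodicity condition. Given a suitable preliminary estimator of $f$, it is asymptotically normal with the efficient variance when $s>2k+\frac14$. It converges at the rate $n^{-4(s-k)/(1+4s)}$ when $k>0$ and $s\le 2k+\frac14$. We give a short proof of both statements, for the same estimator and under weaker conditions on the preliminary one. One exact identity replaces the original variance and covariance calculations. We also give a short proof that a suitable preliminary estimator exists.

*Keywords:* density derivatives; Fourier series; Hoeffding decomposition; integral functionals; projection estimators

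## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from an unknown density $f$ on $S=[-\pi,\pi]$, and that the parameter of interest is

$$T(f)=\int_S\phi\big(f(x),f'(x),\dots,f^{(k)}(x),x\big)\,dx .$$

The entropy, the Fisher information and the roughness $\int(f^{(k)})^2$ are all of this form.

Efficient estimation of such parameters goes back to Levit (1978). Bickel and Ritov (1988) found the critical smoothness $2k+\frac14$ for $\int(f^{(k)})^2$. For general $\phi$, Birgé and Massart (1995) obtained the rate $n^{-1/2}$ above this threshold and lower bounds below it. Laurent (1996) treated efficiency for $k=0$, and Laurent (1997) treated arbitrary $k$. She expands $\phi$ to second order around a preliminary estimator $\hat f$, and estimates the resulting polynomial functional by projection.

Her theorem concerns a periodic density of Hölder smoothness $s>k$. Under regularity and periodicity assumptions on $\phi$ and $\hat f$, stated in Section 3, her estimator $\hat T_n$ behaves as follows.

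(i) For $s>2k+\frac14$, $\sqrt n(\hat T_n-T(f))$ has a centred normal limit with an explicit variance $C(f,\phi)$, and its second moment tends to $C(f,\phi)$.

(ii) For $k>0$ and $k<s\le2k+\frac14$, the mean squared error is $O(n^{-8(s-k)/(1+4s)})$.

The original proof works term by term. An auxiliary theorem bounds the risk for each weighted integral of $f^{(j)}f^{(j')}$ and approximates the covariance of any two such estimators. These bounds involve Hölder norms of the weights, which are random and must be controlled in turn. To reach (i), the limits of two variances and a covariance are then computed and found to cancel.

We make the cancellations before taking any bound. Up to three small terms, the error in estimating the Taylor polynomial is the centred empirical mean of one function: the gradient of that polynomial at a Fourier partial sum of $f$. Statement (i) holds because this gradient converges to the gradient of $T$ at $f$. Statement (ii) follows from a bound on its $\mathbb L^2$ norm. No limiting covariance is calculated and no Hölder norm of a random function appears, so one of Laurent's conditions on $\hat f$ can be dropped.

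The estimator, its bias formula, the treatment of the Taylor remainder and the count of derivatives in Lemma 3 come from Laurent (1997). The decomposition we use is that of Hoeffding (1948). Arranging the error as a linear term plus a degenerate $U$-statistic is a familiar idea: see Giné and Nickl (2008) for $\int f^2$, and Robins *et al.* (2009) for semiparametric models. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) analyse related Taylor estimators in Banach spaces. These works concern other estimators, and we do not rely on their results. The only earlier proof of Laurent's theorem for general $k$ that we know of is her own.

Section 2 states the identity and Section 3 states the theorem. Both are proved in Section 4. The Appendix deals with the preliminary estimator and with an endpoint condition in the definition of the Hölder class.

## 2. Estimation of a polynomial functional of degree two

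Integrals are taken over $S$, and $\|\cdot\|_q$ is the norm of $\mathbb L^q(S)$. Vectors and matrices carry the Euclidean norm. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\approx b$ if $a\lesssim b\lesssim a$. Also, $x_+=\max(x,0)$.

**Definition 1.** *Write $s=p+\alpha$ with $p\ge0$ an integer and $0<\alpha\le1$. A density $f\in C^p(S)$ belongs to $F_{s,C}$ if $f^{(l)}(\pi)=f^{(l)}(-\pi)$ for $0\le l\le p$, and $|f^{(p)}(x)-f^{(p)}(y)|\le C|x-y|^\alpha$ for $x,y\in S$.*

Laurent's definition lists the endpoint condition only for $l<p$, but her proofs also use it for $l=p$. The Appendix determines the values of $s$ for which it can be omitted.

Let $C^d_*$ consist of the functions in $C^d(S)$ whose derivatives of order less than $d$ agree at $\pi$ and $-\pi$. For a function $u$ and a vector of functions $W=(W_0,\dots,W_k)$, put

$$Ju=(u,u',\dots,u^{(k)}),\qquad J^*W=\sum_{j=0}^k(-1)^jW_j^{(j)} .$$

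Integration by parts gives

$$\int W\cdot Ju=\int (J^*W)\,u\qquad\text{for }u,W_0,\dots,W_k\in C^k_*. \tag{2.1}$$

The Fourier basis is $p_0=(2\pi)^{-1/2}$, $p_{2j-1}(x)=\pi^{-1/2}\sin jx$, $p_{2j}(x)=\pi^{-1/2}\cos jx$. Let $S_m$ be the orthogonal projection onto the span of $p_0,\dots,p_m$, and write

$$f_m=S_mf,\qquad r=f-f_m .$$

Take a continuous function $G$, and a vector $H$ and a symmetric matrix $K$ with entries in $C^k_*$. For now they are non-random. We want to estimate

$$\Theta(f)=\int G+\int H\cdot Jf+Q(f,f),\qquad\text{where } Q(u,w)=\int Ju\cdot K\,Jw .$$

Set $Au=J^*(KJu)$ for $u\in C^{2k}(S)$. If $u$ is a trigonometric polynomial and $w\in C^k_*$, then (2.1) gives

$$Q(u,w)=\int (Au)\,w. \tag{2.2}$$

Laurent's kernel, summed over the entries of $K$, is

$$\begin{aligned}\kappa(x,y)&=2\sum_{i=0}^mp_i(x)\,Ap_i(y)-\sum_{i,i'=0}^mQ(p_i,p_{i'})\,p_i(x)p_{i'}(y)\\&=\sum_{i=0}^mp_i(x)\,\big[(2I-S_m)Ap_i\big](y).\end{aligned} \tag{2.3}$$

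Her estimator of $\Theta(f)$ from $X_1,\dots,X_N$ is

$$\hat\Theta=\int G+\frac1N\sum_{a=1}^NJ^*H(X_a)+\frac1{N(N-1)}\sum_{1\le a\ne b\le N}\kappa(X_a,X_b). \tag{2.4}$$

We denote the centred empirical mean by $\nu(w)=N^{-1}\sum_{a\le N}w(X_a)-\int wf$.

**Proposition 1.** *Suppose that the density $f$ lies in $C^k_*$, and that $m\ge1$ and $N\ge2$. Then*

$$\hat\Theta-\Theta(f)=\nu(v)-Q(r,r)+Z,\qquad v=J^*H+2Af_m, \tag{2.5}$$

*where $EZ=0$ and, with a constant depending only on $k$,*

$$EZ^2\lesssim \frac{\|f\|_\infty\|K\|_\infty^2}{N}\,m^{2k}\|Jr\|_2^2+\frac{\|f\|_\infty^2}{N^2}\sum_{i=0}^m\|Ap_i\|_2^2 . \tag{2.6}$$

**Comment.** The function $v$ is the $\mathbb L^2$ gradient of $\Theta$ at $f_m$. It exists even when $f$ has fewer than $2k$ derivatives, so one identity serves on both sides of the threshold.

## 3. Estimation of $T(f)$

### 3.1. Main result

Write the integrand as $\phi(y,x)$ with $y=(y_0,\dots,y_k)$. Let $\nabla\phi$ and $\nabla^2\phi$ be its gradient and Hessian in $y$.

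**Assumption A1.** The function $\phi$ is of class $C^{k+3}$ on an open set $\Omega$. A given compact box $B=\prod_{j=0}^k[a_j,b_j]$ satisfies $Jf(S)\subset B$ and $B\times S\subset\Omega$. The entries of $\nabla\phi$ and $\nabla^2\phi$, and their partial derivatives of order at most $k-1$, agree at $x=\pi$ and $x=-\pi$.

Fix $\epsilon>0$ such that $B_\epsilon=\prod_j[a_j-\epsilon,b_j+\epsilon]$ satisfies $B_\epsilon\times S\subset\Omega$. The last $n_1\approx n/\log n$ observations are used to compute a preliminary estimator $\hat f$. Put

$$N=n-n_1,\qquad M=n_1^{1/(1+2s)} .$$

**Conditions A2.** For every $0\le t<s$ and $2\le q<\infty$, with constants independent of $n$:

(a) $\hat f\in C^{2k}_*$;

(b) $J\hat f(S)\subset B_\epsilon$;

(c) $E\|\hat f^{(l)}-f^{(l)}\|_q^q\lesssim M^{q(l-t)}$ for $0\le l\le\min(p,2k)$;

(d) $E\|\hat f^{(l)}\|_\infty^q\lesssim M^{q(l-t)_+}$ for $0\le l\le2k$.

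Laurent's truncated projection estimator meets these conditions, as we prove in the Appendix.

**Lemma 1.** *Let $f\in F_{s,C}$, $s>k$, satisfy Assumption A1. There is a trigonometric polynomial $f_0$, depending only on $B_\epsilon$, with $Jf_0(S)\subset B_\epsilon$. For a positive integer $m_1\approx M$, put*

$$\tilde f=\frac1{n_1}\sum_{a=N+1}^n\sum_{i=0}^{m_1}p_i(X_a)\,p_i .$$

*Let $\hat f=\tilde f$ if $J\tilde f(S)\subset B_\epsilon$, and $\hat f=f_0$ otherwise. Then Conditions A2 hold, with constants uniform over such $f$.*

The second-order Taylor polynomial of $\phi(\cdot,x)$ at $J\hat f(x)$ is $y\mapsto G(x)+H(x)\cdot y+y\cdot K(x)y$, where

$$\begin{gathered}K=\tfrac12\nabla^2\phi(J\hat f,\cdot),\qquad H=\nabla\phi(J\hat f,\cdot)-2KJ\hat f,\\ G=\phi(J\hat f,\cdot)-H\cdot J\hat f-J\hat f\cdot KJ\hat f .\end{gathered}\tag{3.1}$$

By Assumption A1, Conditions A2(a)–(b) and the chain rule, the entries of $H$ and $K$ lie in $C^k_*$.

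**Theorem 1** (Laurent 1997, Theorem 2). *Let $f\in F_{s,C}$ with $s>k$, and suppose that Assumption A1 and Conditions A2 hold. Let $\hat T_n$ be the estimator (2.4) with coefficients (3.1) and $m\approx n^{2/(1+4s)}$.*

*(i) Suppose that $s>2k+\frac14$. Put $\psi=J^*[\nabla\phi(Jf,\cdot)]$ and*

$$C(f,\phi)=\int\psi^2f-\Big(\int\nabla\phi(Jf,\cdot)\cdot Jf\Big)^2 .$$

*Then $\sqrt n(\hat T_n-T(f))\to\mathcal N(0,C(f,\phi))$ in distribution, and $nE(\hat T_n-T(f))^2\to C(f,\phi)$.*

*(ii) Suppose that $k>0$ and $k<s\le2k+\frac14$. Then $E(\hat T_n-T(f))^2=O(n^{-8(s-k)/(1+4s)})$.*

**Comments**

(1) Written in coordinates, $\hat T_n$ is exactly Laurent's estimator. Each of Conditions A2(a)–(d) follows from her condition with the same letter. Her condition (e), on Hölder norms of the derivatives of $\hat f$, is not needed.

(2) The bound in (ii) is uniform over the densities in $F_{s,C}$ for which A1 and A2 hold with the same box and the same constants.

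(3) The matching lower bounds are separate results, which we do not reprove. See the Appendix of Laurent (1997) for (i), and Birgé and Massart (1995) for (ii) with non-degenerate $T$.

### 3.2. The Fisher information

Take $k=1$ and $\phi(y,x)=y_1^2/y_0$, with $a_0>0$. For $s>\frac94$, part (i) applies with $\psi=(f'/f)^2-2f''/f$. For $1<s\le\frac94$, the mean squared error is $O(n^{-8(s-1)/(1+4s)})$.

## 4. Proofs

### 4.1. Proof of Proposition 1

Let $\kappa_1(x)=E\kappa(x,X_1)$, $\kappa_2(y)=E\kappa(X_1,y)$ and $\mu=E\kappa(X_1,X_2)$. The operator $2I-S_m$ is self-adjoint and sends $f$ to $f+r=f_m+2r$. Hence (2.2) and (2.3) give

$$\begin{aligned}\kappa_1&=\sum_{i=0}^mQ(p_i,f_m+2r)\,p_i=S_mAf_m+e,\qquad\text{where } e=2\sum_{i=0}^mQ(p_i,r)\,p_i,\\ \kappa_2&=2Af_m-S_mAf_m,\\ \mu&=Q(f-r,f+r)=Q(f,f)-Q(r,r).\end{aligned}$$

The terms $S_mAf_m$ cancel in the sum $\kappa_1+\kappa_2=2Af_m+e$.

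Put $\kappa_0(x,y)=\kappa(x,y)-\kappa_1(x)-\kappa_2(y)+\mu$, and let $U$ be the average of $\kappa_0(X_a,X_b)$ over $a\ne b$. The last term of (2.4) equals $\mu+\nu(\kappa_1+\kappa_2)+U$. By (2.1), the middle term equals $\int H\cdot Jf+\nu(J^*H)$. This proves (2.5) with $Z=\nu(e)+U$, which has mean zero.

Since $e$ is a trigonometric polynomial of degree at most $m$, Parseval's identity gives $\|Je\|_2\lesssim m^k\|e\|_2$. Therefore

$$\|e\|_2^2=2Q(e,r)\lesssim\|K\|_\infty\,m^k\|e\|_2\|Jr\|_2 .$$

Together with $E\nu(e)^2\le\|f\|_\infty\|e\|_2^2/N$, this gives the first term of (2.6).

The kernel $\kappa_0$ has mean zero in each variable. Two summands of $U$ are therefore orthogonal unless they involve the same two observations, and $\kappa_0$ is orthogonal to $\kappa-\kappa_0$. Using (2.3) and the orthonormality of the $p_i$, we get

$$\frac{N(N-1)}2\,EU^2\le E\kappa(X_1,X_2)^2\le\|f\|_\infty^2\sum_{i=0}^m\|(2I-S_m)Ap_i\|_2^2\le4\|f\|_\infty^2\sum_{i=0}^m\|Ap_i\|_2^2 .$$

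This gives the second term. $\square$

### 4.2. Proof of Theorem 1

We need two elementary lemmas. The first is a classical estimate of Lorentz (see Bary 1964), whose proof we include.

**Lemma 2.** *Let $f\in F_{s,C}$ and $0\le t<s$. Then $\|r^{(l)}\|_2\lesssim m^{l-s}$ for $0\le l\le p$, and $\|f_m^{(l)}\|_2\lesssim m^{(l-t)_+}$ for each $l\ge0$.*

*Proof.* Let $\theta_i=\int fp_i$, so that $|\theta_i|\le1$, and let $\omega_i=\lceil i/2\rceil$. Extend $f$ periodically. For $0<h\le1$,

$$\sum_{i\ge1}4\sin^2(\omega_ih/2)\,\omega_i^{2p}\theta_i^2=\|f^{(p)}(\cdot+h)-f^{(p)}\|_2^2\lesssim h^{2\alpha}. \tag{4.1}$$

For a positive integer $L$, the choice $h=1/L$ gives $\sum_{L<i\le2L}\theta_i^2\lesssim L^{-2s}$. Summing over $L=m,2m,4m,\dots$ with weights $i^{2l}$ proves the first bound. Summing over $L=1,2,4,\dots$ shows that $\sum_{i\ge1}i^{2t}\theta_i^2\lesssim1$, which implies the second. $\square$

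We shall use twice the inequality

$$(x-\beta)_++(y-\beta)_+\le(x+y-\beta)_+\qquad(x,y,\beta\ge0). \tag{4.2}$$

**Lemma 3.** *Under the assumptions of Theorem 1, let $F\in C^{k+1}(\Omega)$, $0\le l\le k$ and $k\le t<s$. Then*

$$E\big\|[F(J\hat f,\cdot)]^{(l)}\big\|_\infty^2\lesssim m^{2(k+l-t)_+}.$$

*If $s>2k$, then also $[F(J\hat f,\cdot)]^{(l)}\to[F(Jf,\cdot)]^{(l)}$ in $\mathbb L^2(P\otimes dx)$.*

*Proof.* By the chain rule, $[F(J\hat f,\cdot)]^{(l)}$ is a finite sum of terms

$$F_1(J\hat f,\cdot)\prod_i\hat f^{(j_i+l_i)},\qquad j_i\le k,\quad l_i\ge1,\quad\sum_il_i\le l .$$

The product may be empty. Here $F_1$ is a partial derivative of $F$ of order at most $l$, so it is bounded and Lipschitz on the convex compact set $B_\epsilon\times S$.

Since $M\lesssim m$, Condition A2(d) and Hölder's inequality bound the mean square of the supremum of such a term by a constant times $\prod_im^{2(k+l_i-t)_+}$. The first claim follows from (4.2) with $\beta=t-k$.

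If $s>2k$, then $p\ge2k$. By A2(c), each factor converges in every $\mathbb L^q(P\otimes dx)$, $q<\infty$, to the same factor with $f$ in place of $\hat f$. By Hölder's inequality the products converge too. $\square$

Lemma 3 applies to the entries of $H$ and $K$. Write $\|u\|_{(l)}=\max_{j\le l}\|u^{(j)}\|_2$. For non-random $u\in C^{2k}(S)$ and $k\le t<s$, Leibniz's rule gives

$$E\|Au\|_2^2\lesssim\sum_{l=0}^km^{2(k+l-t)_+}\,\|u\|_{(2k-l)}^2 . \tag{4.3}$$

Also, $\|f\|_\infty\le b_0$ and $N/n\to1$. So any function $w$ that depends on the data only through $\hat f$ satisfies

$$nE\nu(w)^2\lesssim E\|w\|_2^2 . \tag{4.4}$$

**Reduction to the linear term.** Put $\rho=m^{2(k-s)}$. Since $n\approx m^{2s+1/2}$,

$$\rho^2\approx n^{-8(s-k)/(1+4s)}\approx\frac{m^{4k+1}}{n^2},\qquad n\rho^2\approx m^{2(2k+1/4-s)}. \tag{4.5}$$

In both cases of the theorem $s>\frac14$, which is equivalent to $6/(1+2s)>8/(1+4s)$. Taylor's formula on $B_\epsilon$ and A2(c), with $t$ close enough to $s$, therefore give

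$$E(\Theta(f)-T(f))^2\lesssim E\|J\hat f-Jf\|_6^6\lesssim(n/\log n)^{-6(t-k)/(1+2s)}\lesssim\rho^2 .$$

Now apply Proposition 1 conditionally on the last $n_1$ observations. Condition A2(b) gives $\|K\|_\infty\lesssim1$, so $|Q(r,r)|\lesssim\|Jr\|_2^2$. Taking $t=k$ in (4.3) gives $E\|Ap_i\|_2^2\lesssim m^{4k}$ for $i\le m$. Thus

$$EZ^2\lesssim\frac{m^{2k}}n\|Jr\|_2^2+\frac{m^{4k+1}}{n^2}\lesssim\rho\|Jr\|_2^2+\rho^2 .$$

Adding these bounds and then using Lemma 2, we obtain

$$E\big(\hat T_n-T(f)-\nu(v)\big)^2\lesssim\rho^2+\|Jr\|_2^4\lesssim\rho^2 . \tag{4.6}$$

It remains to study $v=J^*H+2Af_m$.

**Case (i).** Here $f\in C^{2k}_*$, and

$$v=J^*(H+2KJf)-2Ar .$$

By (4.3) with $t=2k$ and Lemma 2, $E\|Ar\|_2^2\lesssim\|r\|_{(2k)}^2\to0$. By Lemma 3 and Leibniz's rule, the first term converges in $\mathbb L^2(P\otimes dx)$ to its value at $\hat f=f$. By (3.1), this value is $\psi$.

Hence $E\|v-\psi\|_2^2\to0$. Since $n\rho^2\to0$, (4.4) and (4.6) yield

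$$nE\big(\hat T_n-T(f)-\nu(\psi)\big)^2\to0 .$$

The function $\psi$ is bounded and does not depend on $n$. By (2.1), $\int\psi f=\int\nabla\phi(Jf,\cdot)\cdot Jf$, so $\operatorname{var}\psi(X_1)=C(f,\phi)$. Both assertions follow from the central limit theorem, the equality $NE\nu(\psi)^2=C(f,\phi)$ and $N/n\to1$.

**Case (ii).** Take $t=\max(k,s-\frac14)$. Bound $J^*H$ by Lemma 3, and $Af_m$ by (4.3) and Lemma 2. Then (4.2), with $\beta=t-k$, gives

$$E\|v\|_2^2\lesssim\sum_{l=0}^km^{2(k+l-t)_++2(2k-l-t)_+}\lesssim m^{2(2k-t)_+}\le m^{2(2k+1/4-s)}\approx n\rho^2 .$$

By (4.4) and (4.6), $E(\hat T_n-T(f))^2\lesssim\rho^2$, which is the stated rate. $\square$

## Appendix

### Proof of Lemma 1

We use three textbook facts on trigonometric approximation (Zygmund 1968) and one moment inequality.

- *Jackson's theorem.* Each $f\in F_{s,C}$ is within uniform distance $O((1+d)^{-s})$ of a trigonometric polynomial of degree at most $d$. The constant depends only on $s$ and $C$.
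- *Lebesgue's bound.* $\|S_Lu\|_\infty\lesssim\log(2L)\|u\|_\infty$ for $L\ge1$.
- *Bernstein's inequality.* $\|u'\|_\infty\le L\|u\|_\infty$ for trigonometric polynomials of degree at most $L$.
- *Rosenthal's (1970) inequality.* For independent centred $Y_a$ and $q\ge2$, $E|\sum Y_a|^q\le c_q\{(\sum EY_a^2)^{q/2}+\sum E|Y_a|^q\}$.

It is enough to check Conditions A2 for $p<t<s$. Such a $t$ is not an integer.

The first two facts give $\|f-S_Lf\|_\infty\lesssim L^{-t}$. The third then gives $\|(S_{L'}f-S_Lf)^{(l)}\|_\infty\lesssim L^{l-t}$ for $L\le L'\le2L$. Summing over dyadic blocks, we obtain

$$\|(f-S_Lf)^{(l)}\|_\infty\lesssim L^{l-t}\quad(l\le p),\qquad\|(S_Lf)^{(l)}\|_\infty\lesssim L^{(l-t)_+}\quad(l\ge0). \tag{A.1}$$

In particular, $\|f^{(l)}\|_\infty\lesssim1$ for $l\le p$, and $JS_Lf$ takes values in $B_\epsilon$ for large $L$. So the set of trigonometric polynomials $f_0$ with $Jf_0(S)\subset B_\epsilon$ is non-empty. This set depends only on $B_\epsilon$, and we fix one of its elements.

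Let $u=(\tilde f-S_{m_1}f)^{(l)}$. For each $x$, $u(x)$ is the average of $n_1$ independent centred variables. They are bounded by $O(M^{l+1})$, and their variance is at most $\|f\|_\infty\sum_{i\le m_1}p_i^{(l)}(x)^2\lesssim M^{2l+1}$. Since $M/n_1=M^{-2s}$, Rosenthal's inequality gives

$$E|u(x)|^q\lesssim M^{ql}\big\{(M/n_1)^{q/2}+(M/n_1)^{q-1}\big\}\lesssim M^{q(l-s)} .$$

This step is as in Laurent (1997). To pass to the supremum we use Nikolskii's argument. By Bernstein's inequality, $|u|\ge\frac12\|u\|_\infty$ on an arc of length $1/m_1$. Hence, for $q\ge\max(2,1/(s-t))$,

$$E\|u\|_\infty^q\le2^qm_1E\|u\|_q^q\lesssim M^{1+q(l-s)}\le M^{q(l-t)}. \tag{A.2}$$

Jensen's inequality extends the final bound to smaller $q$.

By (A.1) and (A.2), $\tilde f$ satisfies A2(d), and it satisfies A2(c) even in the supremum norm. The event $\{\hat f\ne\tilde f\}$ requires $\|J\tilde f-Jf\|_\infty>\epsilon$. By Markov's inequality its probability is $O(M^{q(k-t)})$ for every $q$, so it decays faster than any power of $M$. On this event $\hat f=f_0$, and the norms in A2(c)–(d) are bounded by constants. Thus $\hat f$ satisfies (c) and (d). It satisfies (a) and (b) by construction. $\square$

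### The endpoint condition of order $p$

This part is not used above. Suppose that $f$ satisfies Definition 1 except that

$$\delta=|f^{(p)}(\pi)-f^{(p)}(-\pi)|>0 .$$

We show that Theorem 1 remains true unless $2k+\frac34\le s\le2k+1$, and that in this range conclusion (i) can fail.

We still have $f\in C^p_*$, so Proposition 1 and Lemma 3 are unaffected. The right side of (4.1) becomes $h^{2\alpha}+h$, so Lemma 2 holds with $p+\min(\alpha,\frac12)$ in place of $s$. If $\alpha\le\frac12$, nothing changes. Assume now that $\alpha>\frac12$.

If $p<2k$, Conditions A2 cannot hold. Indeed, $\hat f^{(p)}$ agrees at $\pm\pi$. Comparing the endpoint values of $\hat f^{(p)}-f^{(p)}$ with its averages over the two end intervals of length $1/M$ gives

$$\delta/2\le M^{1/2}\|\hat f^{(p)}-f^{(p)}\|_2+M^{-1}\|\hat f^{(p+1)}\|_\infty+CM^{-\alpha}.$$

By A2(c)–(d) with $p+\frac12<t<s$, the expectation of the right side would tend to zero.

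If $p\ge2k$, we are in case (i). Its proof uses Lemma 2 only to show that $\|r\|_{(2k)}\to0$ and $n\|Jr\|_2^4\to0$. The first limit still holds. For the second, $n\|Jr\|_2^4\lesssim m^{2(\alpha-3/4-(p-2k))}$, which tends to zero unless $p=2k$ and $\alpha\ge\frac34$.

In this last range, take $\phi(y,x)=y_k^2$. Then $\hat T_n$ does not involve $\hat f$, and by (2.5) its bias is $-\|r^{(k)}\|_2^2$. For small $c>0$, let $f$ be the polynomial of degree $2k+1$ that equals

$$\frac1{2\pi}+c\sum_{j\ge1}(-1)^jj^{-2k-1}\sin jx$$

in the interior of $S$. It satisfies Definition 1 apart from the endpoint condition of order $2k$. The quantity $\sqrt n\,\|r^{(k)}\|_2^2\approx m^{s-2k-3/4}$ does not tend to zero. But the two assertions of (i) would force it to, by uniform integrability.
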